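# A cheap gradient principle for meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive meta-learning estimates a meta-gradient by running a learning algorithm twice. Its original guarantee requires a strongly convex learning loss. A general learner jumps between solutions, and the contrastive update can then be zero on almost every trial even though the meta-gradient is large. Here we determine how many runs are needed when the learner globally minimizes an arbitrary loss in the presence of weak Gaussian noise. The loss may be nonconvex or discontinuous, and the parameters may be discrete. We present a rule that first locates a tipping point of the learner by bisection, and then applies the contrastive update there, scaled by one global gain. The expected update is unchanged, but its variance stays bounded as the nudge vanishes. With $m$ meta-parameters, the meta-gradient at resolution $r$ can thus be estimated to accuracy $\epsilon$ from $O(\epsilon^{-2}\log(\sqrt m/r))$ runs, in natural units and at fine resolution. We prove that every black-box method needs this many runs, including the logarithm. We also prove that $\Omega(m)$ runs can be necessary if the learner only finds local minima.

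## 1 Introduction

Baur and Strassen [1] showed that the gradient of an arithmetic circuit costs a constant multiple of the circuit itself, whatever the number of inputs. This cheap gradient principle is the reason large networks can be trained. It requires opening the computation and traversing it backwards.

In meta-learning, the computation to be differentiated is itself a learning process. A physical learner, or a combinatorial solver, can be run again but cannot be run backwards. Zucchet et al. [2] proposed that optimality can replace reversibility. Building on equilibrium propagation [3], they estimate the meta-gradient by comparing two runs of the learner, one of them nudged towards the meta-objective. They intend the rule for any learner that optimizes an objective, but prove an error bound only for smooth, strongly convex losses.

Outside that class, the meta-gradient can come mostly or entirely from *tipping points*, at which the learner switches between distant solutions. Differentiating each solution misses this contribution. The contrastive rule detects it, but only on the rare trials that fall close to a switch. A smaller nudge reduces the bias and makes those trials rarer. It is therefore unclear whether meta-gradients are cheap for a general optimizer.

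Here we present a rule that resolves this difficulty by looking for the informative trials. It has four properties: (1) it needs neither convexity nor smoothness in the learned parameters; (2) its expected update equals that of the contrastive rule; (3) its variance is bounded independently of the nudging strength $\beta$; and (4) it uses $O(\log(1/\beta))$ runs, all forward in time.

We then prove a matching lower bound. Together, the two results determine, up to universal constants, the number of runs needed to differentiate a noisy black-box optimizer. The number of meta-parameters enters only through a logarithm, and this logarithm cannot be removed.

## 2 Background and problem setup

**Problem setup.** A learner adapts parameters $\phi$ in a compact set $\Phi\subset\mathbb R^d$ to a random task $\tau$, given meta-parameters $\theta\in\mathbb R^m$. Without further structure there is no meta-gradient to estimate, since even polynomial losses can give a discontinuous meta-objective [4]. We therefore expose the learner to frozen noise of arbitrary strength $\sigma>0$. The augmented loss is

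$$\mathcal L_\tau(\phi,\theta,\beta,z)=L^{\rm learn}_\tau(\phi,\theta)+\beta L^{\rm eval}_\tau(\phi,\theta)-\sigma\langle z,\phi\rangle .$$

Writing $\phi^*_\beta$ for its minimizer over $\Phi$, we study the meta-objective

$$F(\theta)=\mathbb E_{\tau,\;z\sim\mathcal N(0,I)}\big[L^{\rm eval}_\tau(\phi_0^*,\theta)\big].$$

We fix a norm $S$ with $|\langle z,\phi\rangle|\le S(z)$ for all $\phi\in\Phi$, and set $W=(\mathbb E\,S(z)^2)^{1/2}$. This bounds the Gaussian width of $\Phi$. One can take $W=\sqrt d$ for the Euclidean unit ball, and $W=O(\sqrt{\log 2d})$ for the $\ell_1$ unit ball. The noise raises the expected learning loss by at most $\sigma W$.

We assume that $L^{\rm eval}$ is $K$-Lipschitz in $\phi$, that $\partial_\theta L^{\rm learn}$ is $B$-Lipschitz in $\phi$, and that $\|\partial_\theta L^{\rm eval}\|\le A$ (Assumption 1 gives the details). Then $F$ is Lipschitz with constant

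$$G=A+4\pi BKW/\sigma .$$

Since $F$ may have kinks, our target is the meta-gradient at resolution $r>0$. This is $\nabla F_r(\theta)$, where $F_r(\theta)=\mathbb E\,F(\theta+r\zeta)$ and $\zeta$ is uniform in the unit ball. Resolution and dimension will enter through

$$\Lambda=\frac{\sigma\sqrt m}{Br}.$$

The learner is a black box. A *run* receives $(\tau,\theta,\beta,z)$ and returns some $\hat\phi\in\Phi$ whose augmented loss is within $\eta\ge0$ of the minimum. It also reveals both losses and their $\theta$-derivatives at $\hat\phi$. A run with $\beta=0$ is called free. Runs use independent internal randomness, although a nudged run may start from the outcome of the free run just before it.

**Review of the contrastive rule.** The rule of [2] moves $\theta$ against

$$g=\frac1\beta\Big(\partial_\theta\mathcal L_\tau(\hat\phi_\beta,\theta,\beta,z)-\partial_\theta\mathcal L_\tau(\hat\phi_0,\theta,0,z)\Big).\tag{1}$$

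Under strong convexity, its error is $O(\delta/\beta+\beta)$ for small $\beta$ when both solutions are $\delta$-accurate. The same direction underlies first-order penalty methods for bilevel optimization. Their fast rates rely on strong convexity or a Polyak–Łojasiewicz condition [5–7], which keeps $g$ bounded.

For discrete $\Phi$, the estimator (1) is known as direct loss minimization [8]. Lorberbom et al. [9] combine it with random perturbations. They observe that for small $\beta$ it is either zero or very large, and they accept a bias to control the variance. Section S1.5 gives a problem with three states on which a nonzero update requires $\Omega(\Lambda)$ trials, for every $\beta>0$.

**Review of methods for nonconvex learning.** Yang, Jiang and Yue [10] analyze (1) at randomly displaced meta-parameters, with globally solved nonconvex learning problems. For definable problems they obtain stationarity guarantees. We use the same displacement and the same type of bias argument. Their update still uses two runs and can become unbounded as $\beta\to0$. Jiang et al. [11] allow general learners by using only values of the evaluation loss. Such estimators have a variance that grows with $m$. Berthet et al. [12] differentiate perturbed optimizers through the density of the noise, which requires the parameters to act as a shift of the noise.

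That a random linear term stabilizes nonconvex minimizers is known from online learning [13], including a bound in terms of Gaussian width [14, Lemma 14.3]. Our Lemma 2 is a variant of that fact.

Sampling discontinuities directly is also an established idea [15, 16], and bisection has been used for it in rendering [17]. Those methods use explicit boundaries or branch conditions. A black-box learner provides neither, and its response can mix jumps, smooth motion and singular behavior at all scales.

## 3 Focused contrastive meta-learning

Our rule rests on two observations about the optimal learning loss, viewed as a function of the noise. Wherever a small nudge moves the learner far, this function bends sharply. Moreover, its second differences along a path telescope, so a few runs measure the total bending of an entire arc. We can therefore sample a point in proportion to its bending by bisection.

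For the path we take a rotation between two Gaussian vectors, as in the Maurey–Pisier argument [18] and in elliptical slice sampling [19]. Fix an integer $k\ge2$ and let

$$N=2^k,\qquad h=\frac{2\pi}N,\qquad \beta=\frac{\sigma\sin h}{3K}.$$

Draw a task $\tau$, displaced meta-parameters $\vartheta=\theta+r\zeta$, and two standard Gaussian vectors $z,e$, all independently. Every run below uses $(\tau,\vartheta)$. Define

$$z_j=z\cos jh+e\sin jh,\qquad e_j=-z\sin jh+e\cos jh,$$

$$c=4\sigma\sin^2\!h\,\big(S(z)+S(e)\big)+10\eta .$$

**Search.** For $0\le j<N$, let

$$P_j=cj+\hat V_{j-1}-\hat V_j,$$

where $\hat V_{j-1}$ and $\hat V_j$ are the values of $\mathcal L_\tau$ reached by two free runs with noise $z_{j-1}$ and $z_j$. Set $P_N=P_0+cN$. We will show that $P_j$ increases with $j$. Draw $U$ uniformly from $[P_0,P_N)$, and find by bisection the index $J$ with $P_J\le U<P_{J+1}$. Only $k+1$ of the numbers $P_j$ require runs.

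**Contrast.** With noise $z_J$, perform a new free run and a nudged run. Compute $g$ from (1), and let $v=\hat\phi_\beta-\hat\phi_0$.

**Gain.** Let $a\approx0.6745$ be the median absolute value of a standard Gaussian. Set $w=1$ if $v=0$, and otherwise

$$w=2\cdot\mathbf 1\big\{|\langle e_J,v\rangle|\ge a\|v\|\big\}.$$

The *focused* estimate of the meta-gradient is

$$\widehat\nabla=\kappa\,g,\qquad \kappa=\frac{w\,c}{P_{J+1}-P_J}.\tag{2}$$

The ratio in $\kappa$ corrects for the nonuniform choice of $J$. The gate $w$ discards switches that the path meets at a grazing angle, because these produce too little bending. By Gaussian symmetry it discards exactly half of them on average, and the factor $2$ compensates for this.

## 4 Models

The gain $\kappa$ is a single number in $[0,4]$, shared by all meta-parameters. Whenever the contrastive update is local, (2) is therefore a local update modulated by a global third factor. We illustrate this on the two models of [2].

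### 4.1 Synaptic consolidation

Let $L^{\rm learn}=l(\phi)+\frac12\sum_i\lambda_i(\omega_i-\phi_i)^2$. The noise is equivalent to shifting each consolidated state $\omega_i$ by $\sigma z_i/\lambda_i$. The focused update of $\omega$ is $\kappa\lambda(\hat\phi_\beta-\hat\phi_0)/\beta$, computed elementwise. The data loss $l$ may be any lower semicontinuous function, and the synapses may be binary or sparse. The strengths $\lambda$ can be learned as well, provided $\omega$ and $\lambda$ are kept bounded by a smooth reparametrization.

### 4.2 Top-down modulation

Here $\phi$ collects neuronal gains and thresholds, and $\theta$ parametrizes the synaptic weights. Our assumptions hold at any depth for smooth activations and losses, with bounded data, modulations and weights. The width $W$ depends on the number of neurons. For given Lipschitz constants, the much larger number of synapses affects the number of runs only logarithmically.

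## 5 Theoretical analyses

We state our results informally here. Formal statements and proofs are in the Supplementary Materials.

### 5.1 Focusing removes the trade-off between bias and variance

**Theorem 1 (Informal).** *The focused rule uses $2k+4$ runs and has the same expectation as the contrastive rule at $\vartheta$. If learning is accurate enough, then*

$$\big\|\mathbb E\widehat\nabla-\nabla F_r(\theta)\big\|\lesssim G\Lambda\,2^{-k}\qquad\text{and}\qquad \mathbb E\|\widehat\nabla\|^2\le(13G)^2 .$$

Every two additional runs halve the bias bound and leave the variance bound unchanged. Focusing also does little harm on easy problems, since its second moment never exceeds four times that of (1).

### 5.2 The number of runs is optimal

**Theorem 2 (Informal).** *Let $A=0$, let $\epsilon/G$ be small, and let $\Lambda\ge(G/\epsilon)^3$. The number of runs that is necessary and sufficient to estimate $\nabla F_r(\theta)$ to accuracy $\epsilon$ is*

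$$\Theta\!\left(\frac{G^2}{\epsilon^2}\,\log\Lambda\right).$$

The lower bound holds for a single task, one learned parameter and exact learning. It allows any adaptive choice of meta-parameters, noise, and nudges of either sign. Independent estimates can be averaged, so it also shows that no rule with a fixed number of phases has uniformly small bias and variance $O(G^2)$.

### 5.3 Local minimization is not enough

**Theorem 3 (Informal).** *If the learner is gradient flow and only reaches a strict local minimum, then estimating the meta-gradient to constant accuracy can require $m/2-1$ runs, even when $d=1$.*

For black-box learners, the dependence on $m$ is thus logarithmic under global optimality and at least linear under local optimality.

### 5.4 Meta-learning converges at the single-level rate

Let $\partial_RF(\theta)$ be the closed convex hull of the gradients of $F$ within distance $R$ of $\theta$. Its distance from zero is the usual measure of stationarity for nonsmooth objectives.

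**Corollary 1 (Informal).** *Starting from suboptimality $\Gamma$, the focused rule reaches $\mathbb E\,\mathrm{dist}(0,\partial_RF(\hat\theta))\le\epsilon$ after $O(G^2\Gamma/(R\epsilon^3))$ tasks, with logarithmically many runs per task.*

This is the rate that Cutkosky, Mehta and Orabona [20] obtain, and show to be optimal, for single-level problems in which unbiased gradients are given.

## 6 Discussion

We have shown that optimization alone makes meta-gradients cheap, once the learner is slightly noisy. Two runs do not suffice in general. Logarithmically many do, and the additional runs only serve to select the conditions under which the usual contrast is taken. The results apply equally to equilibrium propagation with $L^{\rm learn}$ as the energy, for instance in Ising machines that reach their ground states.

The guarantees have limits. They concern the meta-objective of the noisy learner, and they require that the noise can be set by the meta-learner. They count runs, and each run must solve its problem globally to inverse-polynomial accuracy. This is efficient when the augmented loss is convex or has tractable combinatorial structure, but it is not guaranteed for deep networks. Theorem 3 shows that local optimality cannot replace this requirement for a black box.

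Our lower bounds apply to methods that observe the losses only at learning outcomes. They concern the estimation of one meta-gradient. Whether the search can be amortized across successive updates remains open.

---

# Supplementary Materials

## S1 Theoretical results

### S1.1 Bias and variance of the focused rule

All maps are assumed measurable, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** The set $\Phi$ is nonempty and compact. Both losses are real-valued and continuously differentiable in $\theta$. There are constants $B,K>0$ and $A,B'\ge0$ such that, for all $\tau$ and $\theta$, as functions of $\phi$:

- *i.* $L^{\rm learn}$ is lower semicontinuous and $\partial_\theta L^{\rm learn}$ is $B$-Lipschitz.
- *ii.* $L^{\rm eval}$ is nonnegative and $K$-Lipschitz.
- *iii.* $\partial_\theta L^{\rm eval}$ is $B'$-Lipschitz and has norm at most $A$.

Finally, $L^{\rm eval}_\tau(\phi,\theta)$ is integrable in $\tau$.

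We write

$$\mu=\frac{\sigma}{4\pi W},\qquad \delta=\sqrt{\eta/\mu},\qquad\text{so that}\qquad G=A+\frac{BK}\mu .$$

The constant $\mu$ will play the role of a strong convexity modulus. Let $g^\circ$ denote the ordinary contrastive estimate (1), computed on a random task at $\vartheta=\theta+r\zeta$ with standard Gaussian noise.

**Theorem 1 (Formal).** *Under Assumption 1, the focused rule is almost surely well defined, uses $2k+4$ runs, and has $0\le\kappa\le4$. Moreover:*

*a) $\mathbb E\widehat\nabla=\mathbb E g^\circ$ and $\mathbb E\|\widehat\nabla\|^2\le4\,\mathbb E\|g^\circ\|^2$.*

*b) $\|\mathbb E\widehat\nabla-\nabla F_r(\theta)\|\le 3G\Lambda2^{-k}+(2B/\beta+B')\,\delta$.*

*c) If $\delta\le\beta K/(5\mu)$, then $\mathbb E\|\widehat\nabla\|^2\le(13G)^2$.*

### S1.2 Proof of Theorem 1

The proof uses three lemmas, which we establish in Section S1.3. For a lower semicontinuous $f:\Phi\to\mathbb R$, define

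$$V(z)=\min_{\phi\in\Phi}\big\{f(\phi)-\sigma\langle z,\phi\rangle\big\},\qquad \mathrm{gap}_z(\phi)=f(\phi)-\sigma\langle z,\phi\rangle-V(z).$$

The function $V$ is concave and Lipschitz, and every minimizer $\phi$ gives a supergradient $-\sigma\phi$. The minimizer $\phi^*(z)$ is therefore unique for almost every $z$. In particular, $F$ does not depend on how ties are broken.

Lemma 1 says that two distant near-minimizers force $V$ to bend. Lemma 2 averages this inequality, and Lemma 3 uses the result to bound the bias.

**Lemma 1.** *Let $z,e\in\mathbb R^d$, $h\in[0,\pi/2]$ and $z_\pm=z\cos h\pm e\sin h$. For all $\phi,\phi'\in\Phi$,*

$$\sigma\sin h\,|\langle e,\phi-\phi'\rangle|\le 2V(z)-V(z_+)-V(z_-)+2\sigma\sin^2\!h\;S(z)+\mathrm{gap}_z(\phi)+\mathrm{gap}_z(\phi').$$

**Lemma 2.** *Let $z$ be standard Gaussian, and let $\hat\phi\in\Phi$ be any random point, possibly dependent on $z$. Then*

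$$\mu\,\big(\mathbb E\|\hat\phi-\phi^*(z)\|\big)^2\le\mathbb E\,\mathrm{gap}_z(\hat\phi).$$

**Lemma 3.** *Under Assumption 1, $F$ is $G$-Lipschitz, and for every $\beta>0$,*

$$\|\mathbb E g^\circ-\nabla F_r(\theta)\|\le\frac{\sqrt m\,K^2}{r\mu}\,\beta+\Big(\frac{2B}\beta+B'\Big)\delta .$$

*Proof of Theorem 1.* Take $f=L^{\rm learn}_\tau(\cdot,\vartheta)$ and write $H=S(z)+S(e)$, which is almost surely positive. Bisection never evaluates the same $P_j$ twice, so we may imagine all of them generated in advance.

Each $\hat V$ exceeds the corresponding value of $V$ by a number in $[0,\eta]$. Since $z_j$ has period $N$,

$$\big|P_j-cj-V(z_{j-1})+V(z_j)\big|\le\eta\qquad(0\le j\le N).$$

The increments $D_j=P_{j+1}-P_j$ thus satisfy

$$D_j\ge c-2\eta+2V(z_j)-V(z_{j+1})-V(z_{j-1}).$$

We have $z_{j\pm1}=z_j\cos h\pm e_j\sin h$ and $S(z_j)\le H$. Also $2\sigma H\sin^2h=c/2-5\eta$. Lemma 1 therefore gives, for all $\phi,\phi'\in\Phi$,

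$$D_j\ge\frac c2+3\eta+3\beta K\,|\langle e_j,\phi-\phi'\rangle|-\mathrm{gap}_{z_j}(\phi)-\mathrm{gap}_{z_j}(\phi').\tag{3}$$

Taking both points equal to a minimizer shows that $D_j\ge c/2>0$. Hence $P_j$ increases, $\kappa\le4$, and the search selects $j$ with probability $D_j/(cN)$. It computes $P_0$ and $k$ further values, at two runs each. The contrast adds two runs.

a) For each $j$, let $g_j$ and $w_j$ be the contrast and the gate that would be obtained if $j$ were selected. Averaging over $U$ gives

$$\mathbb E\widehat\nabla=\mathbb E\sum_{j=0}^{N-1}\frac{D_j}{cN}\cdot\frac{c}{D_j}\,w_jg_j=\frac1N\sum_{j=0}^{N-1}\mathbb E[w_jg_j].$$

For fixed $j$, the vectors $z_j$ and $e_j$ are independent standard Gaussians. The two contrast runs receive only $(\tau,\vartheta,z_j)$, so $e_j$ is independent of their inputs and outcomes. Condition on these. If $v\ne0$, then $\langle e_j,v\rangle/\|v\|$ is standard Gaussian, and so $w_j$ has conditional mean $1$. If $v=0$, then $w_j=1$. Hence $\mathbb E[w_jg_j]=\mathbb E g^\circ$.

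In the same way, $c/D_j\le2$ and $w_j^2\le2w_j$ give

$$\mathbb E\|\widehat\nabla\|^2=\frac1N\sum_j\mathbb E\Big[\frac c{D_j}w_j^2\|g_j\|^2\Big]\le4\,\mathbb E\|g^\circ\|^2 .$$

b) This follows from a) and Lemma 3. Indeed, $\beta\le2\pi\sigma/(3KN)$ implies

$$\frac{\sqrt m\,K^2}{r\mu}\,\beta\le\frac{2\pi}{3N}\,\Lambda\,\frac{BK}{\mu}\le 3G\Lambda2^{-k}.$$

c) The free run has $\mathrm{gap}_{z_J}(\hat\phi_0)\le\eta$. Comparing the nudged losses of $\hat\phi_\beta$ and $\hat\phi_0$ gives

$$\mathrm{gap}_{z_J}(\hat\phi_\beta)\le2\eta+\beta K\|v\|.$$

If $w\ne0$, then $|\langle e_J,v\rangle|\ge\frac23\|v\|$, and (3) yields

$$D_J\ge\beta K\|v\|.$$

On the other hand, $\|g\|\le A+B\|v\|/\beta$. The displacement $\|v\|$ therefore cancels in the product $\kappa g$. Using $c=36\beta^2K^2H/\sigma+10\eta$, we obtain

$$\|\widehat\nabla\|\le4A+\frac{2Bc}{\beta^2K}=4A+\frac{72BKH}\sigma+\frac{20B\eta}{\beta^2K}.$$

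Since $(\mathbb EH^2)^{1/2}\le2W$, the middle term has root mean square at most $(36/\pi)BK/\mu$. The hypothesis on $\delta$ bounds the last term by $0.8\,BK/\mu$. The total is at most $13G$. ∎

### S1.3 Proof of technical lemmas

**Proof of Lemma 1.** Using $\phi$ as a candidate at $z_+$ and $\phi'$ as a candidate at $z_-$ gives

$$V(z_+)\le V(z)+\mathrm{gap}_z(\phi)+\sigma(1-\cos h)\langle z,\phi\rangle-\sigma\sin h\,\langle e,\phi\rangle,$$

$$V(z_-)\le V(z)+\mathrm{gap}_z(\phi')+\sigma(1-\cos h)\langle z,\phi'\rangle+\sigma\sin h\,\langle e,\phi'\rangle.$$

Add the two inequalities, bound both inner products with $z$ by $S(z)$, and use $1-\cos h\le\sin^2h$. Exchanging $\phi$ and $\phi'$ gives the absolute value. ∎

**Proof of Lemma 2.** Let $e$ be standard Gaussian and independent of $(z,\hat\phi)$. Put

$$x=\mathbb E\,|\langle e,\hat\phi-\phi^*(z)\rangle|=\sqrt{2/\pi}\;\mathbb E\|\hat\phi-\phi^*(z)\|.$$

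Then $x\le2\,\mathbb ES(e)\le2W$. Apply Lemma 1 to $\hat\phi$ and $\phi^*(z)$, and take expectations. The terms in $V$ cancel because $z_\pm$ have the same law as $z$. With $t=\sin h$, this leaves

$$\mathbb E\,\mathrm{gap}_z(\hat\phi)\ge\sigma tx-2\sigma t^2W.$$

For $t=x/(4W)\le1/2$, the right side equals $\sigma x^2/(8W)$, which is the claim. ∎

**Proof of Lemma 3.** We first show that $F$ is Lipschitz. Fix $\tau$, and let $\phi,\phi'$ be the free minimizers at $\theta,\theta'$ for the same noise. By optimality of $\phi'$ at $\theta'$, its gap at $\theta$ is at most

$$\big[L^{\rm learn}(\phi',\theta)-L^{\rm learn}(\phi,\theta)\big]-\big[L^{\rm learn}(\phi',\theta')-L^{\rm learn}(\phi,\theta')\big]\le B\|\theta-\theta'\|\,\|\phi-\phi'\|.$$

Lemma 2 gives $\mathbb E\|\phi-\phi'\|\le B\|\theta-\theta'\|/\mu$. Hence $F$ is $(A+BK/\mu)$-Lipschitz.

Next, suppose that learning is exact. Define

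$$\Psi(\theta)=\frac1\beta\Big(\min_\phi\mathcal L_\tau(\phi,\theta,\beta,z)-\min_\phi\mathcal L_\tau(\phi,\theta,0,z)\Big).$$

Using each minimizer as a candidate in the other problem shows that

$$L^{\rm eval}(\phi_\beta^*,\theta)\le\Psi(\theta)\le L^{\rm eval}(\phi_0^*,\theta).$$

The gap of $\phi^*_\beta$ in the free problem is at most $\beta K\|\phi^*_\beta-\phi_0^*\|$. Lemma 2 then gives $\mathbb E\|\phi_\beta^*-\phi_0^*\|\le\beta K/\mu$. Consequently, $\bar\Psi=\mathbb E_{\tau,z}\Psi$ satisfies

$$0\le F-\bar\Psi\le\beta K^2/\mu\quad\text{everywhere.}\tag{4}$$

For fixed $(\tau,z)$, both minima in $\Psi$ are locally Lipschitz in $\theta$, because $\partial_\theta\mathcal L$ is locally bounded uniformly in $\phi$. They are thus differentiable almost everywhere. At such a point, the gradient equals $\partial_\theta\mathcal L$ at any minimizer, since the loss of that minimizer touches the minimum from above. Hence $g^\circ=\nabla\Psi(\vartheta)$ almost surely.

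For any locally Lipschitz $\psi$, the divergence theorem gives

$$\mathbb E\,\nabla\psi(\theta+r\zeta)=\frac mr\,\mathbb E\big[u\,\psi(\theta+ru)\big],$$

where $u$ is uniform on the unit sphere [21]. Apply this to $\Psi$ and to $F$. Fubini's theorem applies because $g^\circ$ is bounded and $L^{\rm eval}$ is integrable. We get

$$\mathbb Eg^\circ-\nabla F_r(\theta)=\frac mr\,\mathbb E\big[u\,(\bar\Psi-F)(\theta+ru)\big].$$

Every unit vector $y$ satisfies $\mathbb E|\langle y,u\rangle|\le m^{-1/2}$. Together with (4), this gives the first term of the bound.

Finally, allow $\eta>0$. Conditionally on $(\tau,\vartheta)$, apply Lemma 2 with $f=L^{\rm learn}$ and with $f=L^{\rm learn}+\beta L^{\rm eval}$. Both outcomes lie within expected distance $\delta$ of the exact minimizers. By Assumption 1, the mean of $g^\circ$ changes by at most $(2B+\beta B')\delta/\beta$. ∎

### S1.4 A corollary of Theorem 1

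For any $b>0$, Theorem 1 provides an estimate with bias at most $b$ and second moment at most $(13G)^2$. It suffices to choose

$$k=\max\Big\{2,\Big\lceil\log_2\frac{6G\Lambda}b\Big\rceil\Big\},\qquad \delta\le\min\Big\{\frac{\beta K}{5\mu},\ \frac{b}{4B/\beta+2B'}\Big\}.\tag{5}$$

**Corollary 1 (Formal).** *Suppose that Assumption 1 holds, that $R,\Gamma>0$ and $0<\epsilon\le G$, and that $F(\theta_0)-\inf F\le\Gamma$. Set $r=\min\{R/2,\Gamma/G\}$, and assume (5) with $b=\epsilon/6$. Then*

$$O\Big(\frac{G^2}{\epsilon^2}\Big(1+\frac\Gamma{R\epsilon}\Big)\Big)$$

*focused estimates suffice to produce $\hat\theta$ with $\mathbb E\,\mathrm{dist}(0,\partial_RF(\hat\theta))\le\epsilon$.*

*Proof.* We follow the conversion of [20] and keep track of the bias. Run $E$ epochs of $T$ steps, and let $D=R/(2T)$. Each epoch starts with $s_1=0$. At step $t$:

1. Draw $x_t$ uniformly from the segment $[\theta,\theta+s_t]$ and compute $\widehat\nabla_t$ at $x_t$.
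2. Replace $\theta$ by $\theta+s_t$.
3. Let $s_{t+1}$ be the projection of $s_t-\alpha\widehat\nabla_t$ onto the ball of radius $D$, where $\alpha=D/(13G\sqrt T)$.

The standard regret bound for projected gradient descent reads

$$\sum_t\langle\widehat\nabla_t,s_t\rangle+D\Big\|\sum_t\widehat\nabla_t\Big\|\le\frac{D^2}{2\alpha}+\frac\alpha2\sum_t\|\widehat\nabla_t\|^2.$$

Its right side has mean at most $13GD\sqrt T$. The expected change of $F_r$ over the epoch is $\mathbb E\sum_t\langle\nabla F_r(x_t),s_t\rangle$, which is at most $\mathbb E\sum_t\langle\widehat\nabla_t,s_t\rangle+DTb$. Separating the bias from the martingale part also gives

$$\mathbb E\Big\|\sum_t\big(\widehat\nabla_t-\nabla F_r(x_t)\big)\Big\|\le13G\sqrt T+Tb .$$

Combining these bounds,

$$\mathbb E\Big\|\frac1T\sum_t\nabla F_r(x_t)\Big\|\le\frac2R\,\mathbb E\big[F_r(\theta_{\rm start})-F_r(\theta_{\rm end})\big]+\frac{26G}{\sqrt T}+2b .$$

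Every $x_t$ is within $R/2$ of $\theta_{\rm start}$, and $r\le R/2$. The average on the left therefore belongs to $\partial_RF(\theta_{\rm start})$.

Let $\hat\theta$ be the start of a uniformly random epoch. The decreases of $F_r$ sum to at most $\Gamma+Gr\le2\Gamma$, so the expected distance is at most $4\Gamma/(RE)+26G/\sqrt T+2b$. Take $E=\lceil12\Gamma/(R\epsilon)\rceil$ and $T=\lceil(78G/\epsilon)^2\rceil$. ∎

### S1.5 Two analytical problems

From now on, $\nu$ denotes the standard Gaussian density. It satisfies $0.24\le\nu\le0.4$ on $[-1,1]$.

**Focusing gives an exponential saving.** Let $\Phi=\{-1,0,1\}$, $L^{\rm learn}=\theta_1\phi^2$ and $L^{\rm eval}=1-\phi^2$. Take $\sigma=1$ and $r\le1$. Here $B=K=W=1$.

The free learner chooses $0$ when $|z|<\theta_1$, so $F(\theta)=\Pr(|z|<\theta_1)$. At $\theta=0$,

$$\partial_1F_r(0)=\mathbb E\big[2\nu(\vartheta_1)\mathbf 1\{\vartheta_1>0\}\big]\ge0.24 .$$

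The solution is almost surely locally constant, so differentiating it gives zero. The ordinary contrastive estimate is

$$g^\circ_1=\beta^{-1}\mathbf 1\{\vartheta_1-\beta<|z|<\vartheta_1\}.$$

For every $\beta>0$, it is nonzero with probability at most $0.4\,\mathbb E|\vartheta_1|\le0.4/\Lambda$. Constant accuracy therefore takes $\Omega(\Lambda)$ runs without focusing, and $O(\log(2+\Lambda))$ runs with it.

**The width cannot be replaced by the diameter.** Let $\Phi=\{\pm d^{-1/2}\}^d$, which has diameter $2$, and take $W=\sqrt d$. The function $\chi(\phi)=d^{-1/2}(1+\prod_i\mathrm{sign}\,\phi_i)$ is $1$-Lipschitz. Set $L^{\rm learn}=\theta\chi$ and $L^{\rm eval}=\chi$.

For $\theta>0$, the learner follows the signs of $z$, with one exception. If their product is positive and $\sigma\min_i|z_i|<\theta$, it flips the weakest coordinate. Thus

$$F(\theta)=d^{-1/2}\Pr\big(\sigma\min_i|z_i|\ge\theta\big).$$

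The right derivative at zero is $-\sqrt{2/\pi}\,W/\sigma$, which matches $G$ up to a constant.

## S2 Lower bounds

### S2.1 The number of runs

**Theorem 2 (Formal).** *There are universal constants $C,c_0>0$ with the following properties.*

*a) Suppose that Assumption 1 holds, that $0<\epsilon\le G$, and that (5) holds with $b=\epsilon/2$. Then $C(G/\epsilon)^2\log(2+G\Lambda/\epsilon)$ runs suffice to estimate $\nabla F_r(\theta)$ within $\epsilon$, with probability at least $2/3$.*

*b) Fix $B,K,W,\sigma,r>0$, $m\ge1$ and $A=0$. Suppose that $\epsilon\le c_0G$ and $\Lambda\ge(G/\epsilon)^3$. Consider a randomized algorithm that makes at most $Q$ exact runs, at adaptively chosen $(\theta,\beta,z)\in\mathbb R^m\times\mathbb R\times\mathbb R$. Suppose it estimates $\nabla F_r(0)$ within $\epsilon$, with probability at least $2/3$, on every single-task problem with $d=1$ that satisfies Assumption 1. Then $Q\ge c_0(G/\epsilon)^2\log\Lambda$.*

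For a), average $\lceil12(13G/\epsilon)^2\rceil$ independent focused estimates and apply Chebyshev's inequality. In the range covered by b), the two bounds agree up to a constant.

### S2.2 Proof of Theorem 2b

We hide about $\epsilon^{-2}$ bits whose average determines the meta-gradient. Each bit lies at the bottom of a tree of nested intervals, in the spirit of [22]. The trees are built symmetrically, so that loss values reveal nothing about their deeper levels.

**Normalization.** It suffices to treat $B=K=W=\sigma=1$, in which case $G=4\pi$. Indeed, a normalized problem yields a general one on $W\Phi$, with losses $\sigma WL^{\rm learn}(\phi/W,B\theta/\sigma)$ and $KWL^{\rm eval}(\phi/W)$. This rescaling preserves $\epsilon/G$ and $\Lambda$.

We therefore assume that $\epsilon$ is below a small universal constant and that $\Lambda=\sqrt m/r\ge\epsilon^{-3}$. Set

$$T=\lceil\epsilon^{-2}\rceil,\qquad \ell=\lfloor\tfrac17\log_7\Lambda\rfloor\ge1,\qquad\rho_i=\frac{7^{-i}}{3T}.$$

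**Construction.** We build $T$ complete binary trees of depth $\ell$. A node at depth $i$ is a closed interval of radius $\rho_i$. The root of tree $t$ is centered at $(t-1)/T$. Each internal node carries an *offset* $o\in\{2,5\}$, and its children are centered at distance $o\rho_{i+1}$ on either side of its own center. The children are disjoint and lie in the interior of their parent.

Call the endpoints of all nodes *guards*, and the centers of all leaves *marks*. List all of these numbers as $y_1<\dots<y_n$, where $n=T(5\cdot2^\ell-2)$. They are distinct multiples of $\rho_\ell$.

Let $f$ be the continuous convex function on $[0,1]$ with $f(0)=0$ and slope $y_i$ on the $i$-th *cell* $[(i-1)/n,i/n]$. Let $\Phi$ consist of the endpoints and midpoints of the cells, and take $S(z)=|z|$.

Each tree $t$ carries a bit $\xi_t$. A cell is *active* if its slope is a guard, or if it is a mark of a tree with $\xi_t=1$. Let $\chi$ equal $1/(2n)$ at the midpoints of active cells and $0$ elsewhere on $\Phi$. It is $1$-Lipschitz. Define

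$$L^{\rm learn}(\phi,\theta)=f(\phi)+\theta_1\chi(\phi),\qquad L^{\rm eval}(\phi)=\chi(\phi).$$

Assumption 1 holds. A run returns the smallest minimizer of $f(\phi)-z\phi+(\theta_1+\beta)\chi(\phi)$, and it reveals $f$ and $\chi$ at that point.

We draw all offsets independently and uniformly. Independently of them, we draw the bits i.i.d. with mean $\frac12+\gamma$ under one hypothesis and $\frac12-\gamma$ under the other. Here $\gamma=150\epsilon\le\frac14$.

**The meta-gradient identifies the hypothesis.** The function $F$ depends only on $x=\theta_1$. For $x>0$, an active midpoint lies above the chord of its cell and is never optimal, so $F=0$.

For $-\rho_\ell/2<x<0$, the two halves of an active cell have slopes $y_i-|x|$ and $y_i+|x|$. The whole sequence of slopes remains nondecreasing. Up to a null set, the midpoint is thus optimal exactly when $|z-y_i|<|x|$. Hence

$$F(x)=\frac1{2n}\sum_{i\ \rm active}\Pr\big(|z-y_i|<|x|\big).$$

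Now let $x=r\zeta_1$, so that $\partial_1F_r(0)=\mathbb EF'(x)$ and $\mathbb Ex^2\le\Lambda^{-2}$. We have $\Lambda\rho_\ell\ge\Lambda^{6/7}\epsilon^2/6\ge\epsilon^{-4/7}/6$. By Chebyshev's inequality,

$$\Pr(|x|\ge\rho_\ell/2)\le144\,\epsilon^{8/7}.$$

Since $|F'|\le4\pi$ by Lemma 3, this event contributes at most $\epsilon/2$ in absolute value when $\epsilon$ is small. On its complement, active cell $i$ contributes to $-\partial_1F_r(0)$ the amount

$$\frac1{2n}\,\mathbb E\Big[\big(\nu(y_i-x)+\nu(y_i+x)\big)\mathbf 1\{-\rho_\ell/2<x<0\}\Big]\in\Big[\frac{0.1}n,\frac{0.2}n\Big].$$

Here we used that $y_i\pm x\in[-1,1]$ and that the indicator has mean between $0.45$ and $0.5$. Each tree has $2^\ell$ marks, and $1/(5T)\le2^\ell/n\le1/(4T)$. Therefore

$$\Big|\partial_1F_r(0)+b_0+\sum_{t=1}^Tb_t\xi_t\Big|\le\frac\epsilon2,\qquad\frac1{50T}\le b_t\le\frac1{20T}\quad(t\ge1),$$

where $b_0,\dots,b_T$ are determined by the offsets.

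Given the offsets, the sum $\sum_tb_t(\xi_t-\frac12)$ has mean at least $3\epsilon$ under the first hypothesis and at most $-3\epsilon$ under the second. Its variance is at most $\epsilon^2/1600$. Let $Y$ be the first coordinate of the algorithm's output. The sign of

$$-Y-b_0-\tfrac12\sum_{t\ge1}b_t$$

then identifies the hypothesis with probability at least $2/3-1/1600>0.65$. The two laws of the pair (offsets, output) are thus at total variation distance at least $0.3$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $0.18$.

**What one run reveals.** Say that a run with noise $z$ *visits* the internal nodes that contain $z$. Say that it *reads* $\xi_t$ if $z$ lies in a leaf of tree $t$. We claim that its answer is determined by its input, the offsets of the visited nodes, and the bit it reads, if any.

Let $y_p$ be the largest guard that is at most $z$, and $y_q$ the smallest guard that is at least $z$. If one of them does not exist, set $p=q$, which is then the first or the last cell.

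The function $f(\phi)-z\phi$ is strictly larger at every point to the left of cell $p$ than anywhere in cell $p$. That cell is active, so it contains both values of $\chi$. No point to its left can therefore be optimal, whatever the value of $\theta_1+\beta$. The same holds to the right of cell $q$.

All minimizers thus lie in cells $p,\dots,q$. These include a marked cell only if $z$ lies in the corresponding leaf. On these cells, $f$ is determined by $p$, by $y_p,\dots,y_q$, and by $\sum_{i<p}y_i$.

It remains to express these quantities through the visited offsets. Every slope belongs either to a node containing $z$, or to a maximal subtree whose top node does not contain $z$. The visited offsets determine the positions of the nodes containing $z$ and of all these top nodes. They therefore determine $y_p,\dots,y_q$.

Each of these subtrees lies entirely on one side of $z$. The number of its slopes depends only on its depth. Their mean is the center of its top node, by induction on the depth, because children are placed symmetrically. Hence $p$ and $\sum_{i<p}y_i$ are determined too, which proves the claim.

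**Each bit costs many runs.** Reveal offsets only when their nodes are visited, from the root downwards. By the claim, an unrevealed offset remains uniform given the bits, the algorithm's random seed and everything revealed so far.

A point $z$ lies in a child of a given node for at most one value of the offset. Indeed, its distance from the center must lie in $[\rho_{i+1},3\rho_{i+1}]$ for $o=2$, and in $[4\rho_{i+1},6\rho_{i+1}]$ for $o=5$. Each run therefore visits at most two new nodes in expectation.

A bit can only be read once $\ell$ nodes of its tree have been visited. Under either hypothesis, the expected number of distinct bits read is thus at most $2Q/\ell$.

The offsets and the seed have the same law under both hypotheses. Given them, the algorithm is a decision tree in the bits. Each new bit contributes divergence

$$2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2 .$$

The chain rule and the data processing inequality now give $0.18\le32\gamma^2Q/\ell$. Since $\gamma=150\epsilon$ and $\ell$ is of order $\log\Lambda$, the theorem follows. ∎

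### S2.3 Learners that find local minima

In this section, a run follows projected gradient flow on $\mathcal L$ from $\phi=0$, moving right if it starts at a critical point. The meta-objective $F$ is defined from the outcome of this flow.

**Theorem 3 (Formal).** *Let $r\le1$. There is a family of smooth single-task problems with $\Phi=[-1,1]$, $B=2$, $K=W=\sigma=1$ and $A=0$, in which every run ends at a strict local minimum. Any algorithm that makes at most $Q$ runs and estimates $\nabla F_r(0)$ within $0.1$, with probability at least $2/3$ on every problem of the family, has $Q\ge m/2-1$.*

*Proof.* For a unit vector $u\in\mathbb R^m$, let

$$L^{\rm learn}(\phi,\theta)=-4\phi^2-\phi(1-\phi^2)\tanh\langle u,\theta\rangle,\qquad L^{\rm eval}(\phi)=1+\phi .$$

The augmented loss has second derivative at most $-2$ in $\phi$. The flow therefore ends at $\mathrm{sign}(z-\beta+\tanh\langle u,\theta\rangle)$, which is a strict local minimum. At $\phi=\pm1$, neither loss depends on $u$ or $\theta$. Each run thus reveals at most one bit.

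We have $F(\theta)=2\Pr(z>-\tanh\langle u,\theta\rangle)$. Hence $\nabla F_r(0)=\alpha u$ with $\alpha\ge2\nu(1)/\cosh^2(1)>0.2$. A successful estimate must make an angle of at most $\pi/6$ with $u$.

Draw $u$ uniformly from the sphere. For any unit vector $y$ and $0\le t<1$, one has $\Pr(\langle u,y\rangle\ge t)\le e^{-mt^2/2}$ [23, Lemma 2.2]. Each fixed output therefore succeeds with probability at most $e^{-3m/8}$. For a fixed seed, the algorithm has at most $2^Q$ possible outputs. It follows that $2/3\le2^Qe^{-3m/8}$, and so $Q\ge m/2-1$. ∎
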